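# A Short Proof of Acceleration in Distributed Optimization under Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Scutari, Cao and Gasnikov showed that their algorithm ACC-SONATA solves composite, $\mu$-strongly convex problems with $\beta$-similar losses over a mesh network in $\mathcal O(\sqrt{\beta/\mu}\,\log(\beta/\mu)\log(1/\varepsilon))$ communication steps. We give a short, self-contained proof of this theorem for the unmodified algorithm. The outer loop is analyzed along exact proximal points, the inner loop is shown to contract a sum of two norms, and one induction joins the two. The argument needs less network connectivity than the original and also covers the linearized variant.

## 1 INTRODUCTION

Consider $m$ agents that communicate over a graph, without a server, in order to solve

$$\min_{x\in\mathbb R^d}\ u(x)\triangleq f(x)+r(x),\qquad f\triangleq\frac1m\sum_{i=1}^m f_i. \tag{P}$$

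The loss $f_i$ is private to agent $i$, and the convex regularizer $r$ is shared. The average $f$ is $\mu$-strongly convex and $L$-smooth.

**Acceleration under similarity:** If the local Hessians are within $\beta$ of the global one, the relevant condition number is $\beta/\mu$, which can be far below $\kappa\triangleq L/\mu$. Tian et al. (2022, Theorem 4) proved that ACC-SONATA attains the optimal dependence $\sqrt{\beta/\mu}$ over mesh networks, up to logarithms. Their method runs SONATA (Sun et al., 2022) inside an accelerated proximal point loop.

**Where the difficulty lies:** Their proof follows function values at the agents' own iterates, so the disagreement between agents enters every stage of the acceleration argument. It also imports three propositions on SONATA and a lemma on recursive sequences. We show that none of this is needed.

### 1.1 Contributions

**(i) Outer loop:** We evaluate the potential at the exact minimizers of the proximal subproblems. These points are common to all agents, so the network only perturbs the proximal center. The square root of the potential then obeys a linear recursion.

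**(ii) Inner loop:** Completing one square shows that the local step of SONATA contracts the distance to that minimizer, up to the tracking error. We need no descent lemma and no separate recursion for the consensus error.

**(iii) Guarantees:** We obtain the theorem with nonsmooth $r$ and merely convex $f_i$, using only basic convex analysis. For $L\ge\beta$, the network parameter $\rho$ may be of order $\beta/L$, where the original requires order $(\beta/L)^2$.

### 1.2 Related Works

• **Acceleration under similarity:** The algorithm, the two theorems below and the split into an outer and an inner analysis are due to Tian et al. (2022), who build on Catalyst (Lin et al., 2015). The closest later treatment is DCatalyst (Cao et al., 2025). It recovers the rate from a general theory of inexact estimating sequences, in which linear convergence of the inner solver is a hypothesis to be verified separately.

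Other algorithms have better logarithmic factors. Kovalev et al. (2022) use a server. Takezawa et al. (2025) treat mesh networks with $r=0$ and every $f_i$ strongly convex. In that setting they also show that $\rho=\mathcal O(\beta/L)$ suffices for the non-accelerated method.

• **Proof techniques:** Several of our ingredients are known. The outer potential is a variant of the usual one for accelerated methods (Güler, 1992), and the comparison point in Lemma 3 is the standard one (Tseng, 2008). Subtracting a quadratic from a strongly convex objective appears in Valkonen (2018), Zhou et al. (2020) and Barré et al. (2021). Salzo and Villa (2012) consider errors in the argument of a proximal map, and Schmidt et al. (2011) accumulate errors at the level of square roots.

Inner convergence is measured by distances in d'Aspremont et al. (2021), and by a merit function dominating the squared distance in Cao et al. (2025). Fan et al. (2019) and Khaled and Jin (2022) prove distance contraction for corrected local steps with a server. Our induction is a small-gain argument in the spirit of Nedić et al. (2017). What we add is a choice of quantities for which these ideas give a complete analysis of ACC-SONATA in a few steps.

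## 2 SETUP AND BACKGROUND

**Assumption 1.**

1. The function $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.
2. On an open set containing $\operatorname{dom}r$, every $f_i$ is convex and twice differentiable.
3. On $\operatorname{dom}r$, the average $f$ is $\mu$-strongly convex and $L$-smooth, with $\mu>0$, and $\|\nabla^2f_i-\nabla^2f\|\le\beta$ for all $i$.

We use similarity only through its consequence

$$\nabla(f-f_i)\ \text{ is $\beta$-Lipschitz on }\operatorname{dom}r. \tag{1}$$

Let $x^\star$ be the solution of (P) and $u^\star=u(x^\star)$.

**Network model:** A communication step applies a matrix $W$, typically a polynomial in a gossip matrix of the graph.

**Assumption 2.** $W\mathbf 1=\mathbf 1$, $\mathbf 1^\top W=\mathbf 1^\top$ and $\rho\triangleq\|W-\mathbf 1\mathbf 1^\top/m\|<1$. If $r$ takes the value $+\infty$, the entries of $W$ are nonnegative.

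Tian et al. (2022) take $r$ real-valued in their formal assumption and extended-valued in their introduction. We cover both readings. In the second, nonnegative weights and a feasible start keep the iterates in $\operatorname{dom}r$, outside of which the optimality gap is infinite. The original proof uses both conditions implicitly: it passes $u$ through the mixing step by convexity, and its initial potential contains $u(x^0)$. See also Remark 6.

### 2.1 The Inner Solver: SONATA

Agent $i$ keeps an iterate $x_i$ and an estimate $y_i$ of the average gradient.

> **Algorithm 1: one SONATA iteration $(x,y)\mapsto(x^+,y^+)$ for losses $h_1,\dots,h_m$**
>
> (S.1) $\displaystyle w_i=\operatorname*{argmin}_v\ \tilde h_i(v;x_i)+\langle y_i-\nabla h_i(x_i),\,v-x_i\rangle+r(v)$.
>
> (S.2) $\displaystyle x_i^+=\sum_jW_{ij}w_j,\qquad y_i^+=\sum_jW_{ij}\big(y_j+\nabla h_j(x_j^+)-\nabla h_j(x_j)\big)$.

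With $L_h$ the smoothness constant of the average of the $h_i$, the surrogate is one of

$$\tilde h_i(v;x_i)=h_i(v)+\tfrac\beta2\|v-x_i\|^2, \tag{2}$$

$$\tilde h_i(v;x_i)=h_i(x_i)+\langle\nabla h_i(x_i),v-x_i\rangle+\tfrac{L_h}2\|v-x_i\|^2. \tag{3}$$

## 3 ACCELERATED SONATA

> **Algorithm 2: ACC-SONATA (Tian et al., 2022)**
>
> Fix $\delta>0$ and an integer $T$, and let $\alpha=\sqrt{\mu/(\mu+\delta)}$. Set $x_i^0=z_i^0=z_i^{-1}=x^0\in\operatorname{dom}r$ and $y_i^0=\nabla f_i(x^0)$. For $k=0,1,\dots$:
>
> 1. Let $f_i^k=f_i+\frac\delta2\|\cdot-z_i^k\|^2$.
> 2. Obtain $(x^{k+1},y^{k+1})$ by $T$ iterations of Algorithm 1 with $h_i=f_i^k$, started at $\big(x^k,\ y^k+\delta(z^{k-1}-z^k)\big)$.
> 3. Let $z^{k+1}=x^{k+1}+\frac{1-\alpha}{1+\alpha}(x^{k+1}-x^k)$.

The original takes $x^0=0$. In every call of SONATA, $L_h=L+\delta$.

### 3.1 Convergence Analysis

With $\bar x^k=\frac1m\sum_ix_i^k$, the optimality gap is

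$$\Delta(x^k)\triangleq\max\Big\{\frac1m\sum_{i=1}^mu(x_i^k)-u^\star,\ \ \frac1m\sum_{i=1}^m\|x_i^k-\bar x^k\|^2\Big\}.$$

As in the original, the prefactors in the bounds on $\Delta(x^k)$ depend on the problem instance but not on $k$.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\beta>\mu$. Run ACC-SONATA with surrogate (2) and $\delta=\beta-\mu$, and suppose that*

$$\rho\le\frac1{80}\Big(2+\frac{\kappa-1}{\beta/\mu}\Big)^{-1},\qquad T\ge6\log\frac{100\beta}{\mu}. \tag{4}$$

*Then*

$$\Delta(x^k)=\mathcal O\Big(\big(1-\tfrac14\sqrt{\mu/\beta}\,\big)^k\Big).$$

*Hence $\mathcal O\big(\sqrt{\beta/\mu}\cdot T\cdot\log(1/\varepsilon)\big)$ communication steps suffice to reach $\Delta\le\varepsilon$.*

This contains Theorem 4 of Tian et al. (2022). Their hypothesis is $\rho\le\mathcal O\big((1+\frac{\kappa-1}{\beta/\mu})^{-2}\big)$, which their appendix makes explicit as

$$\rho\le\frac1{4\sqrt{1785}}\cdot\frac{\beta}{L+2\beta-\mu}\cdot\frac{2\beta-\mu}{L+4\beta-\mu}.$$

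It implies our condition, which reads $\rho\le\frac1{80}\cdot\frac\beta{L+2\beta-\mu}$.

The same proof yields their Theorem 5, again with the exponent $-2$ improved to $-1$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\kappa>1$. Run ACC-SONATA with surrogate (3) and $\delta=L-\mu$, and suppose that*

$$\rho\le\frac1{80}\Big(2+\frac{\beta/\mu-1}{\kappa}\Big)^{-1},\qquad T\ge6\log(100\kappa).$$

*Then $\Delta(x^k)=\mathcal O\big((1-\frac1{4\sqrt\kappa})^k\big)$. Hence $\mathcal O(\sqrt\kappa\cdot T\cdot\log(1/\varepsilon))$ communication steps suffice to reach $\Delta\le\varepsilon$.*

Both theorems are proved in Appendix A.

## A PROOF OF THEOREM 1 AND THEOREM 2

### A.1 Sketch of the Proof

Let $p^k$ be the exact proximal point that $x^k$ approximates.

- **Step 1 (outer loop):** A potential $R_k$ built on the $p^k$ contracts at the accelerated rate, up to the errors $x^k-p^k$.
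- **Step 2 (inner loop):** Each SONATA iteration shrinks a bound on this error by the factor $5/6$.

An induction then shows that both quantities decay geometrically. Until Section A.5 we work in the setting of Theorem 1.

**Normalization:** Dividing the $f_i$ and $r$ by $\mu+\delta$ rescales $\mu,L,\beta,\delta$ and the $y$-variables, and leaves the other iterates unchanged. After also translating the variable and adding a constant to $r$, we may assume

$$x^\star=0,\qquad u^\star=0,\qquad\mu=\alpha^2,\qquad\delta=1-\alpha^2.$$

In Theorem 1 this means $\beta=1$. Put $\ell=L+\beta+\delta\ge1$ and $f^k=\frac1m\sum_if_i^k$. By (1), all $\nabla f_i^k$ and $\nabla f^k$ are $\ell$-Lipschitz on $\operatorname{dom}r$. Since $5/6\le e^{-1/6}$, condition (4) gives

$$\rho\ell\le\tfrac1{80},\qquad(5/6)^T\le\tfrac{\alpha^2}{100}. \tag{5}$$

**Notation:** For stacks $a=(a_1,\dots,a_m)$ we use the inner product $\langle a,b\rangle=\frac1m\sum_i\langle a_i,b_i\rangle$ and its norm. A vector of $\mathbb R^d$ is identified with the corresponding constant stack, and $\nabla f^k(a)$ denotes the stack $(\nabla f^k(a_i))_i$.

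With $\bar a=\frac1m\sum_ia_i$, the decomposition $a=\bar a+a_\perp$ is orthogonal. Mixing preserves $\bar a$ and multiplies $\|a_\perp\|$ by at most $\rho$. Therefore

$$\|Wa-c\|\le\|a-c\|,\qquad\|(Wa)_\perp\|\le\rho\|a-c\|\qquad\text{for all }c\in\mathbb R^d. \tag{6}$$

The $k$-th subproblem and its solution are

$$u_k\triangleq f^k+r=u+\tfrac\delta2\|\cdot-\bar z^k\|^2+\text{const},\qquad p^{k+1}\triangleq\operatorname{argmin}u_k.$$

The function $u_k$ is $1$-strongly convex. Set $p^0=p^{-1}=x^{-1}=x^0$ and $f^{-1}=f^0$. For all $k\ge0$ the extrapolation rule reads $(1+\alpha)z^k=2x^k-(1-\alpha)x^{k-1}$, that is,

$$(1+\alpha)z^k=2p^k-(1-\alpha)p^{k-1}+\xi^k,\qquad\xi^k\triangleq2(x^k-p^k)-(1-\alpha)(x^{k-1}-p^{k-1}). \tag{7}$$

Note that $\xi^0=0$. We also set $\xi^{-1}=0$.

### A.2 Step 1: The Outer Loop along Exact Proximal Points

Define

$$s^k\triangleq p^k-(1-\alpha)p^{k-1},\qquad R_k\triangleq\sqrt{2u(p^k)+(1-\alpha)\|s^k\|^2}.$$

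Strong convexity of $u$ gives $\|p^k\|\le R_k/\alpha$.

**Lemma 3.** *For all $k\ge0$, $\ R_{k+1}\le(1-\frac\alpha2)R_k+\|\xi^k\|$.*

*Proof.* The function $\psi=u-\frac{\alpha^2}2\|\cdot\|^2$ is convex, with $\psi(0)=0$ and $u_k=\psi+\frac12\|\cdot-\delta\bar z^k\|^2+\text{const}$. Let $c=(1-\alpha)p^k$. By (7) and $\delta=(1-\alpha)(1+\alpha)$,

$$p^{k+1}-c=s^{k+1},\qquad\delta\bar z^k-c=(1-\alpha)(s^k+\bar\xi^k).$$

Strong convexity gives $u_k(p^{k+1})+\frac12\|p^{k+1}-c\|^2\le u_k(c)$. Drop the term $\frac12\|p^{k+1}-\delta\bar z^k\|^2$ on the left and use $\psi(c)\le(1-\alpha)\psi(p^k)$ on the right:

$$2\psi(p^{k+1})+\|s^{k+1}\|^2\le2(1-\alpha)\psi(p^k)+(1-\alpha)^2\|s^k+\bar\xi^k\|^2.$$

Since $\alpha p^{k+1}=(1-\alpha)\,\alpha p^k+\alpha\,s^{k+1}$, convexity of $\|\cdot\|^2$ gives

$$\alpha^2\|p^{k+1}\|^2-\alpha\|s^{k+1}\|^2\le(1-\alpha)\alpha^2\|p^k\|^2.$$

Adding the last two inequalities, we obtain

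$$R_{k+1}^2\le(1-\alpha)\Big(2u(p^k)+(1-\alpha)\|s^k+\bar\xi^k\|^2\Big)\le(1-\alpha)\big(R_k+\|\xi^k\|\big)^2.$$

The claim follows from $\sqrt{1-\alpha}\le1-\alpha/2$. ∎

### A.3 Step 2: Contraction of the Inner Loop

Throughout the $k$-th call of SONATA,

$$\bar y=\frac1m\sum_i\nabla f_i^k(x_i). \tag{8}$$

Indeed, this holds at initialization and is preserved by (S.2). It is also preserved between calls, because the restart adds $\delta(z_i^{k-1}-z_i^k)=\nabla f_i^k-\nabla f_i^{k-1}$ to $y_i$.

We measure the inner error by

$$\mathcal E_k(x,y)\triangleq\|x-p^{k+1}\|+2\|y-\nabla f^k(x)\|.$$

**Lemma 4.** *Every iteration of the $k$-th call satisfies $\mathcal E_k(x^+,y^+)\le\frac56\,\mathcal E_k(x,y)$.*

*Proof.* Write $p=p^{k+1}$, $\tau=y-\nabla f^k(x)$ and $\mathcal E=\mathcal E_k(x,y)$.

*Iterates.* The optimality condition of (S.1) is

$$x_i-w_i-y_i+\nabla f_i^k(x_i)-\nabla f_i^k(w_i)\in\partial r(w_i).$$

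Add $\nabla f^k(w_i)$ to both sides and put $\eta_i=\nabla(f-f_i)(w_i)-\nabla(f-f_i)(x_i)$. The functions $f^k-f_i^k$ and $f-f_i$ differ by an affine term, so together with (1) we get

$$g_i\triangleq x_i-w_i+\eta_i-\tau_i\in\partial u_k(w_i),\qquad\|\eta_i\|\le\|x_i-w_i\|. \tag{9}$$

As $u_k$ is $1$-strongly convex and $0\in\partial u_k(p)$,

$$\begin{aligned}\|w-p\|^2&\le\langle g,w-p\rangle\\&\le\langle x-w,w-p\rangle+\tfrac12\|x-w\|^2+\tfrac12\|w-p\|^2+\|\tau\|\,\|w-p\|\\&=\tfrac12\|x-p\|^2+\|\tau\|\,\|w-p\|.\end{aligned}$$

For nonnegative numbers, $t^2\le a^2+bt$ implies $t\le a+b$. Combining this with (6),

$$\|x^+-p\|\le\|w-p\|\le\frac{\|x-p\|}{\sqrt2}+\|\tau\|\le\frac{\mathcal E}{\sqrt2},\qquad\|x_\perp^+\|\le\rho\,\mathcal E. \tag{10}$$

*Trackers.* By (10), $\|x^+-x\|\le2\mathcal E$. Applying (6) with $c=\nabla f^k(p)$ gives

$$\|y_\perp^+\|\le\rho\big(\|\tau\|+\ell\|x-p\|+\ell\|x^+-x\|\big)\le3\rho\ell\,\mathcal E.$$

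By (8) and Lipschitz continuity, both $\bar y^+$ and $\nabla f^k(x^+)$ lie within $\ell\|x^+_\perp\|\le\rho\ell\,\mathcal E$ of $\nabla f^k(\bar x^+)$. Hence $\|y^+-\nabla f^k(x^+)\|\le5\rho\ell\,\mathcal E$. By (5),

$$\mathcal E_k(x^+,y^+)\le\Big(\frac1{\sqrt2}+10\rho\ell\Big)\mathcal E\le\Big(\frac1{\sqrt2}+\frac18\Big)\mathcal E\le\frac56\,\mathcal E.\qquad∎$$

Let $E_k\triangleq\mathcal E_{k-1}(x^k,y^k)$, so that $\|x^k-p^k\|\le E_k$. Let $S_k$ be the value of $\mathcal E_k$ at the start of the $k$-th call. Lemma 4 and (5) give

$$E_{k+1}\le\frac{\alpha^2}{100}\,S_k. \tag{11}$$

**Lemma 5.** *For all $k\ge0$, $\ S_k\le E_k+(R_k+R_{k+1})/\alpha+2\|\xi^k\|+2\|\xi^{k-1}\|$.*

*Proof.* At the restart, the target moves by $\|p^{k+1}-p^k\|\le(R_k+R_{k+1})/\alpha$. The tracker changes by $\delta(z^{k-1}-z^k)$, and $\nabla f^k-\nabla f^{k-1}$ is the average of this stack. The tracking error therefore changes by $\delta(z^{k-1}-z^k)_\perp$. Finally, $\delta\le1$, and $\|z^j_\perp\|\le\|\xi^j\|$ for all $j\ge-1$, by (7) and $z_\perp^{-1}=0$. ∎

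### A.4 Proof of Theorem 1

Let

$$B_k=\Big(1-\frac\alpha4\Big)^k\max\Big\{\frac{R_0}\alpha,\ \frac{16E_0}{\alpha^2}\Big\},$$

and note that $B_{k-1}\le\frac43B_k$. We claim that

$$R_k\le\alpha B_k,\qquad E_k\le\frac{\alpha^2}{16}B_k\qquad\text{for all }k\ge0. \tag{12}$$

This holds for $k=0$. Suppose it holds up to $k$. For $1\le j\le k$, (7) gives $\|\xi^j\|\le2E_j+E_{j-1}\le\frac{\alpha^2}4B_j$, and $\xi^0=\xi^{-1}=0$. Lemma 3, Lemma 5 and (11) now give, in turn,

$$\begin{aligned}R_{k+1}&\le\big(1-\tfrac\alpha2\big)\alpha B_k+\tfrac{\alpha^2}4B_k=\alpha B_{k+1},\\ S_k&\le\big(\tfrac1{16}+2+\tfrac12+\tfrac23\big)B_k\le4B_k,\\ E_{k+1}&\le\tfrac{\alpha^2}{25}B_k\le\tfrac{\alpha^2}{16}B_{k+1}.\end{aligned}$$

This proves (12). In particular, $\|p^k\|\le B_k$ and $\|x^k_\perp\|\le\|x^k\|\le2B_k$, which bounds the consensus term of $\Delta(x^k)$. For the objective term, Assumption 2 leaves two cases.

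*Case 1: $r$ is real-valued.* The convex function $u$ is then Lipschitz on a ball containing $0$ and all the $x_i^k$. Hence $\frac1m\sum_iu(x_i^k)=\mathcal O(\|x^k\|)=\mathcal O(B_k)$.

*Case 2: $W$ is nonnegative.* Consider the last iteration of the $k$-th call, for which $x^{k+1}=Ww$ and $\mathcal E\le S_k\le4B_k$. From (10), (9) and (7), respectively,

$$\|w\|\le5B_k,\qquad\|g\|\le2\|x-w\|+\|\tau\|\le4\mathcal E\le16B_k,\qquad\|\bar z^k\|\le4B_k.$$

By (9), $g_i+\delta(\bar z^k-w_i)\in\partial u(w_i)$. Jensen's inequality, followed by the subgradient inequality with $u(0)=0$, gives

$$\frac1m\sum_iu(x_i^{k+1})\le\frac1m\sum_iu(w_i)\le\langle g+\delta\bar z^k,\,w\rangle\le100B_k^2. \tag{13}$$

In both cases $\Delta(x^k)=\mathcal O((1-\alpha/4)^k)$ with $\alpha=\sqrt{\mu/\beta}$. Each outer iteration takes $\mathcal O(T)$ communication steps, which gives the stated complexity. ∎

**Remark 6.** Chebyshev acceleration of the gossip step can produce negative weights, and the mixed iterates may then violate constraints encoded in $r$. Suppose the conditions on the $f_i$ and $f$ hold on all of $\mathbb R^d$. Then the sign of $W$ matters only in the first inequality of (13). So for any signs and any $r$, the bound on $\|x^k-x^\star\|$ remains valid, and the objective bound holds at the feasible local solutions $w_i$.

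### A.5 Proof of Theorem 2

The normalization now gives $L=1$, $\alpha=\kappa^{-1/2}$ and $\ell=2+(\beta/\mu-1)/\kappa$, so (5) holds again. The choice of surrogate and the equality $\beta=1$ were used only to derive (9). For surrogate (3), the optimality condition of (S.1) is

$$(1+\delta)(x_i-w_i)-y_i\in\partial r(w_i).$$

Adding $\nabla f^k(w_i)$ gives (9) with $\eta_i=\nabla f(w_i)-\nabla f(x_i)$, and $\|\eta_i\|\le\|x_i-w_i\|$ because $L=1$. The rest of the proof is unchanged. ∎
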